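# Duplicates and the Limits of Robustness in Query Auditing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nabar et al. gave an efficient simulatable auditor for max queries under probabilistic compromise, for uniform data without duplicates. We determine how far this extends to data of finite precision, where $n$ records are drawn uniformly from $m$ values. For any fixed $\gamma>0$ and $m\ge n^{1+\gamma}$, we give an efficient simulatable auditor whose decisions are nearly ideal. For $m$ between a large constant and $n^{1-\gamma}$, none exists if there are one-way functions secure against polynomial-size circuits. In that range we construct an adaptive user for whom the ideal auditor answers almost every query. Every efficient, private, simulatable auditor denies almost all of this user's queries, except with essentially the probability that it is allowed to cause a breach. The proof shows that max queries on random data can evaluate any circuit on bits that the answers keep hidden.

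We also consider bags of max and min queries under classical compromise, allowing either duplicates or modifications known to be positive. Unless P = NP, every deterministic, efficient, private, simulatable auditor answers at most $T^{\epsilon}$ queries in some sequences of $T$ queries that are all safe to answer.

## 1. INTRODUCTION

Consider a hospital that stores a test score for each patient and lets statisticians ask for the highest score in a group. An *auditor* watches the queries and denies those that might reveal too much about one patient. The hospital has many more patients than there are possible scores, so its database is full of ties. We show that these ties can make auditing intractable.

Let $X=(x_1,\dots,x_n)$ be the dataset. A query names a set of records and asks for their max or min. An auditor is *simulatable* [10] if it decides from the queries and earlier answers alone, so that its denials leak nothing. Nabar, Marthi, Kenthapadi, Mishra and Motwani [13] built simulatable auditors for max queries under probabilistic compromise, and for bags of max and min queries under classical compromise. Both assume that the data contains no duplicates. They asked whether this assumption can be removed from the second auditor, proposed an extension of it to updates, and began the study of *utility*, the number of queries answered.

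An auditor that denies everything is efficient and private, so a lower bound for online auditing has to concern utility. We compare all efficient simulatable auditors with the rules of [10, 13] run without a time limit.

Our main result concerns probabilistic compromise for data uniform on $\{1,\dots,m\}^n$. Duplicates begin to appear when $m$ falls to about $n^2$, but efficient auditing survives down to $m=n^{1+\gamma}$ (Theorem 3). Once $m\le n^{1-\gamma}$, with $m$ above a fixed constant, it fails under the assumption of one-way functions. For a suitable adaptive user, the fraction of queries answered drops from $1-n^{-c}$ to $n^{-c}$, except with essentially the permitted breach probability (Theorem 2). The max auditor of [13] thus needs about $\log_2 n$ bits of precision per record.

The difficulty is that a reduction controls neither the prior nor the data. It cannot plant a hard formula, since random data would not satisfy it. It also cannot ask a risky query along the way, since the ideal auditor would deny it. We instead assemble small constraints by trial and error, and connect them so that failed connections reveal nothing of value.

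Our second result concerns classical compromise. Unless P = NP, it answers the question of [13] about duplicates in the negative, for any deterministic auditor that approaches the utility of the exact rule in the worst case. The same bound holds without duplicates if records can be raised (Theorem 1).

Section 2 covers related work and definitions, and Section 3 treats classical compromise. Section 4 shows how to compute with max queries. Section 5 derives the threshold for utility, and Section 6 concludes.

## 2. BACKGROUND

### 2.1 Related Work

In [4], the author gives offline algorithms for max and min queries and shows that offline sum-and-max auditing is NP-hard. The authors in [11] prove hardness for offline auditing of Boolean sums. In [9], offline auditing over finite domains is related to constraint satisfaction, and Theorem 1 likewise reads answers as clauses. Offline hardness does not by itself limit an online auditor, which may never reach a hard history.

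In [10], the authors introduce simulatability and probabilistic compromise. They also audit max queries with duplicates under classical compromise in polynomial time, in contrast with Theorem 2. A Bayesian approach to max and min auditing is developed in [3]. We know of no earlier computational lower bound on the utility of online max or max-and-min auditors.

In [7], posterior sampling is shown to be hard assuming one-way functions, with the function built into the prior. Our prior is uniform, and the hardness is created by the queries. Our construction can be read as adaptive group testing. For random nonadaptive designs, lower bounds against low-degree algorithms appear in [5].

We borrow several ideas. Encoding a bit in the occupied side of a bipartite gadget is standard for the hard-core model [15]. Preparing gadgets by repeated trials and then fusing them comes from linear-optical quantum computing [12, 2]. Evaluating a gate on random inputs and publishing corrections is due to Beaver [1], and the commitment scheme is Naor's [14].

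### 2.2 Preliminaries

A *history* is a list of answered queries with their answers. A *witness* of a query is a record in it whose value equals the answer. An auditor is *efficient and simulatable* if a polynomial-time algorithm computes its decisions without access to the dataset. We ignore the exponentially small errors incurred in sampling with fair coins.

**Classical Compromise:** A *solution* of a history is a real dataset consistent with it. A value is *exposed* if it is the same in all solutions. An auditor is *private* if it never exposes a value on any dataset. The *exact auditor* [10, 13] answers a query if and only if no consistent answer would expose a value.

**Probabilistic Compromise:** Fix an integer $\alpha\ge2$ and constants $\lambda,\delta\in(0,1)$. The records are independent and uniform on $[m]=\{1,\dots,m\}$, where $\alpha$ divides $m$. Split $[m]$ into $\alpha$ equal intervals. A history $H$ is a *$\lambda$-breach* if, for some record $i$ and interval $I$,

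$$\alpha\Pr\{x_i\in I\mid H\}\notin[\,1-\lambda,\ 1/(1-\lambda)\,].$$

An auditor is *$(\lambda,\delta,\alpha,T)$-private* if no user posing $T$ queries reaches a $\lambda$-breach with probability more than $\delta$. With a simulatable auditor, the posterior is always uniform on the datasets consistent with $H$.

**Accurate Auditors:** The *$\lambda$-risk* of a query is the posterior probability that answering it gives a $\lambda$-breach. The *ideal auditor* answers exactly when this risk is at most $\delta/2T$. It is Algorithm 3 of [13] with the estimate replaced by the true probability.

To allow for estimation, call a simulatable auditor *accurate* if, against every user and with probability at least $1-1/n$, it

- answers every query whose $(\lambda-1/n)$-risk is at most $\delta/4T$, and
- denies every query whose $\lambda$-risk is at least $3\delta/4T$.

The ideal auditor is accurate. By a union bound, every accurate auditor is private when $n\ge4/\delta$.

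**One-Way Functions:** These are taken to be secure against polynomial-size circuits. By [8], they yield a polynomial-time map $G:\{0,1\}^\kappa\to\{0,1\}^{3\kappa}$ whose output on a uniform seed cannot be distinguished from uniform by such circuits, except with advantage $\kappa^{-\omega(1)}$.

## 3. CLASSICAL COMPROMISE

The max-and-min auditor of [13] is designed for static data without duplicates. We relax each condition in turn.

- **Duplicates:** The data is static, and values may coincide.
- **Raises:** All past and present values are distinct, but a record may be replaced by a larger value. As in [13], the user knows that the raise occurred, queries access current values, and past values remain protected.

**THEOREM 1.** *Fix $\epsilon>0$ and either setting. There is a polynomial-time map from monotone CNF formulas $\varphi$ to a dataset and a fixed sequence of $T$ max and min queries (with raises, in the second setting) such that:*

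*(a) if $\varphi$ is unsatisfiable, the exact auditor answers all $T$ queries;*

*(b) if $\varphi$ is satisfiable, every private simulatable auditor answers at most $T^\epsilon$ of them.*

Here *monotone* means that each clause is all positive or all negative. Satisfiability of such formulas is NP-complete [6]. The theorem is proved in the appendix.

By counting an auditor's answers we can try to decide satisfiability. So unless P = NP, every deterministic, efficient, private, simulatable auditor answers at most $T^\epsilon$ queries on infinitely many instances of type (a). In particular, the polynomial-time update rule of [13, Section 3.3] must then either expose a value on some input or suffer this loss.

Even in the first setting, the dataset we construct has no duplicates. Their mere possibility causes the hardness.

## 4. PROBABILISTIC COMPROMISE

We now show how a user can compute with max queries. Throughout this section, suppose that all his queries are answered.

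Let $\theta=\lambda/3\alpha$ and $g=\lceil1/\theta\rceil$, and assume $m\ge2g$. Let $\kappa$ be a large power of two. The user fixes in advance a supply of disjoint *blocks* of $g$ records. A block is *clear* if none of its records equals $m$. The probability that a block is not clear lies between $1/m$ and $1/2$.

### 4.1 Harmless Queries

**LEMMA 1.** *Condition a set of $\ell\ge g$ records on having maximum $a>(1-\theta)m$, or condition a block on being clear. Then each record in it is within total variation distance $2\theta$ of uniform.*

PROOF. In the first case a record equals $a$ with probability

$$\frac{1/a}{1-(1-1/a)^\ell}\in\left[\frac1a,\ \frac1a+\frac1\ell\right],$$

using $(1-x)^\ell\le1/(1+\ell x)$. Otherwise it is uniform on $[a-1]$. It is therefore within $1/\ell\le\theta$ of uniform on $[a]$, which is within $\theta$ of uniform on $[m]$. In the second case it is uniform on $[m-1]$, at distance $1/m\le\theta$. □

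**The pad:** Asking for the max of a few blocks is dangerous, since the answer may be low. The user therefore first queries $\kappa^3$ *candidate* sets of size $\ell=m\lceil\ln\kappa\rceil$, disjoint from each other and from the blocks.

Put $p=(1-1/m)^\ell$, so that $4^{-\lceil\ln\kappa\rceil}\le p\le1/\kappa$. For large $\kappa$, a candidate has maximum exactly $m-1$ with probability

$$p-(1-2/m)^\ell\ \ge\ p-p^2\ \ge\ \kappa^{-2}.$$

So some candidate has this maximum, except with probability $e^{-\kappa}$. Call the first such candidate the *pad*.

A *padded query* asks for the max of the pad together with some blocks. Its answer is $m-1$ if all these blocks are clear, and $m$ otherwise.

### 4.2 Hidden Bits

Padded queries compute conjunctions, but a circuit also needs negation. We will twice use the following lemma to build large gadgets from small ones.

**LEMMA 2.** *Suppose an attempt to make an object of order 1 succeeds with probability at least $p$. Suppose an attempt to fuse two objects of order $k$ into one of order $2k$ succeeds with probability at least $1/4$, and attempts on disjoint material are independent. If $K$ is a power of two, then $\lceil2NK^4/p\rceil$ initial attempts and at most as many fusions give $N$ objects of order $K$, except with probability $(1+\log_2K)e^{-N/4}$.*

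PROOF. By the Chernoff bound, independent trials with at least $2M$ expected successes give at least $M$, except with probability $e^{-M/4}$. The initial attempts thus give $NK^4$ objects. A round of fusions turns $16M$ objects into $M$ objects of twice the order, and we discard any surplus. After $\log_2K$ rounds, $N$ objects remain. □

**Switches:** A *switch of order $k$* has two *sides*, numbered 0 and 1, each a list of $k$ blocks. A side is *live* if it contains a clear block, and *dead* otherwise. The contents of a switch follow the prior, conditioned on the two sides not both being live.

To make a switch of order 1, ask a padded query on two fresh blocks and keep them if the answer is $m$. This succeeds with probability at least $1/m$.

To fuse two switches, ask a padded query on every pair consisting of a block of the first and a block from the opposite side of the second. If all answers are $m$, concatenate the corresponding sides. The accumulated conditioning is exactly that of a switch of twice the order. Each side of a switch is live with the same probability $\pi\le1/2$, so fusion fails with probability $2\pi^2\le1/2$.

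By Lemma 2, the user obtains any number $N\ge\kappa$ of switches of order $\kappa$ from $m\cdot\mathrm{poly}(N,\kappa)$ records and queries. Failed attempts involve only discarded blocks, so the switches are independent given the history.

Call a switch *void* if both sides are dead. Under the prior, a side is dead with probability $q\le2^{-\kappa}$. A switch is therefore void with probability $q^2/(2q-q^2)\le2^{-\kappa}$.

Let $\mathcal N$ be the event that none of the $N$ switches is void, taken to hold if their construction fails. Given $\mathcal N$, the number of the live side of each switch is a uniform *hidden bit*. By symmetry, the hidden bits, the contents of the live sides and the contents of the dead sides are all independent.

**Tests:** A *test* is a conjunction $h_1=\sigma_1\wedge\dots\wedge h_j=\sigma_j$ on $j\le4$ distinct hidden bits. To perform it, ask all $\kappa^j$ padded queries that take one block from side $\sigma_i$ of each switch $h_i$.

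If the conjunction is false, every answer is $m$. If it is true, some answer is $m-1$, and the answers are determined by the contents of the live sides involved. Thus a test reveals only its outcome about the hidden bits, and a false test reveals nothing about the contents.

### 4.3 Evaluating a Circuit

Consider a Boolean circuit with binary gates and with $s$ inputs, gates and outputs in total. On input $r$, it has *public outputs* $w(r)$ and *private outputs* $y_1(r),\dots,y_R(r)$.

**LEMMA 3.** *There is a procedure that uses $\mathrm{poly}(s,\kappa)$ time, uniform hidden bits and tests, and fails with probability at most $\mathrm{poly}(s,\kappa)e^{-\kappa/4}$. On success it names distinct hidden bits $h_1,\dots,h_R$ and signs $\sigma_1,\dots,\sigma_R$. There is a uniformly distributed input $r$, on the same probability space, such that:*

1. *On success, the outcomes determine $w(r)$, and $h_i=\sigma_i$ if and only if $y_i(r)=1$.*
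2. *No test with a true outcome involves any $h_i$.*
3. *Given $r$, the distribution of the outcomes depends only on $w(r)$, and can be sampled from $w(r)$ in polynomial time.*

PROOF. *Cells.* A *cell of order $k$* has a *center* $z\in\{0,1\}^2$ and, for each of the 16 functions $f:\{0,1\}^2\to\{0,1\}$, a list of $k$ *shares*. A share for $f$ is a pair of hidden bits $(a,b)$ with $a\oplus b=f(z)$. The bits of the cell are uniform subject to these equations. Equivalently, $z$ and the first bits of all shares are independent and uniform.

To make a cell of order 1, take 34 fresh bits and test every assignment that violates one of the 16 equations. All tests are false with probability $2^{-16}$. To fuse two cells, test the 12 assignments in which their centers differ. All tests are false with probability $1/4$, and we then pool the shares.

By Lemma 2 we obtain $s+\kappa$ cells of order between $5s\kappa$ and $10s\kappa$. Given the outcomes so far, they are independent and have the stated distribution. Every test involving their bits was false.

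*Comparisons.* Given cells with centers $z,z'$ and functions $f,f'$, we can learn $f(z)\oplus f'(z')$ as follows. Take unused shares $(a,b)$ for $f$ and $(a',b')$ for $f'$, and test the two assignments with $a\ne a'$. If either test is true, discard the shares and try again, giving up after $\kappa$ attempts. Otherwise $a=a'$. Then read $b$ and $b'$ by one-bit tests and return $b\oplus b'$.

Fix all the centers. Each attempt succeeds with probability $1/2$, and a failed attempt shows only the fresh uniform bits $a,a'$. In a successful attempt the common value $a=a'$ is uniform, so $(b,b')$ is a uniform pair with the required XOR. The outcomes of a comparison can therefore be sampled from its result alone.

*Evaluation.* Give each input and each gate $v$ its own cell, with center $z^v$. Let $r$ consist of the first center bits of the input cells. If the cells could not be made, let $r$ be a fresh uniform string.

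In topological order, we find a known function $f_v$ such that $f_v(z^v)$ is the value of $v$ on input $r$. For an input, $f_v(z)=z_1$. For a gate $v=\mathrm{op}(u,u')$, use two comparisons to learn

$$d=f_u(z^u)\oplus z^v_1,\qquad d'=f_{u'}(z^{u'})\oplus z^v_2,$$

and set $f_v(z)=\mathrm{op}(z_1\oplus d,\ z_2\oplus d')$.

For a public output at $v$, read both bits of an unused share for $f_v$. For the private output $y_i$ at $v$, take an unused share $(a,b)$ for $f_v$, read only $a$, and name $h_i=b$ and $\sigma_i=a\oplus1$. No cell needs more than $(2s+2)\kappa+s\le5s\kappa$ shares. This gives properties 1 and 2 and the failure bound.

For property 3, note that the gate centers are uniform and independent of $r$. Hence so are all the corrections $d,d'$. To sample the outcomes, run the construction of cells on fresh bits, draw uniform corrections, and sample each comparison from its result. Then show a uniform pair with the right XOR for each public output, and a uniform bit for each private output. □

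## 5. UTILITY

### 5.1 Low Precision

**THEOREM 2.** *Assume that one-way functions exist. For all $\alpha,\lambda,\delta$ and $\gamma\in(0,1)$ there are $m_0$ and $c>0$ with the following property. For $m_0\le m\le n^{1-\gamma}$, there is a polynomial-time adaptive user who poses $T\le n$ distinct max queries such that, as $n\to\infty$:*

*(a) every accurate auditor, including the ideal one, answers at least $(1-n^{-c})T$ queries with probability $1-o(1)$;*

*(b) every efficient, simulatable, $(\lambda,\delta,\alpha,T)$-private auditor answers at most $n^{-c}T$ queries, except with probability $\delta+o(1)$.*

In particular, no efficient auditor is accurate. The term $\delta$ in (b) cannot be reduced, since an auditor may answer everything with probability $\delta$ and nothing otherwise.

**The user:** Let $R=\kappa^3$. The user draws $\rho\in\{0,1\}^{3\kappa}$ uniformly and forms the following circuit. For each $i\le R$, its input contains a seed $r_i\in\{0,1\}^\kappa$ and $\log_2\kappa$ further bits. The private output $y_i$ is the AND of these further bits, so $\Pr\{y_i=1\}=1/\kappa$. The public output is the commitment

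$$w_i=G(r_i)\oplus y_i\rho .$$

The *set-up* consists of finding a pad, making switches and applying Lemma 3 to this circuit. For large $\kappa$ it uses at most $D=m\kappa^{C}$ records and queries, where $C$ is an integer depending only on $G$.

Let $B_i$ be the first block on side $\sigma_i$ of the switch $h_i$. This side is live exactly when $y_i=1$. Take disjoint sets $J_1,\dots,J_R$ of $D$ unused records each. After the set-up, the user poses the queries

$$\max(B_i\cup\{j\}),\qquad j\in J_i,$$

which we call *group $i$*, for $i=1,\dots,R$. He stops after $T=RD$ queries in all. He reuses known answers rather than repeating a query. If the set-up fails or one of its queries is denied, he spends his remaining queries on distinct single records.

Let $\kappa$ be the largest power of two with $\kappa^{C+4}\le n^\gamma$. For large $n$ we then have $D+T\le n$ and $\kappa\ge n^{\gamma/(C+5)}$. Put

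$$m_0=\max\{2g,\ 3(C+5)/(\gamma\theta)\},\qquad c=\gamma/(C+6).$$

These choices give $\kappa^{-\theta m}\le n^{-3}$ and $2/\kappa\le n^{-c}$.

**The blocks $B_i$:** Let $\nu_1$ and $\nu_0$ be the distributions of the first block of a live side and of a dead side. Condition on $\mathcal N$, on a successful set-up history and on $y$. By property 2 of Lemma 3, the blocks $B_i$ are then independent with distributions $\nu_{y_i}$.

Call an answer *low* if it is at most $m(1-1/\alpha)$. A low answer is a breach, since it rules out the top interval. We have two cases.

- If $y_i=0$, then $B_i$ is not clear, and every query in group $i$ has answer $m$.
- If $y_i=1$, each query in group $i$ has a low answer with probability at least $\beta=(1-1/\alpha)^{g+1}$. Indeed, a block of low values makes its side live, so conditioning on a live side only makes such a block more likely.

PROOF OF (a). Let $\tau$ consist of $\rho$ and the history that the set-up produces when all its queries are answered. Call $\tau$ *typical* if:

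1. every candidate has maximum above $(1-\theta)m$;
2. the set-up succeeds;
3. $\rho\ne G(r)\oplus G(r')$ for all seeds $r,r'$;
4. $\Pr\{\neg\mathcal N\mid\tau\}\le n^{-3}$.

A candidate violates condition 1 with probability at most $(1-\theta)^{m\ln\kappa}\le n^{-3}$. Condition 2 fails with probability $o(1)$ by Section 4, and condition 3 with probability at most $2^{-\kappa}$. Since $\Pr\{\neg\mathcal N\}\le n2^{-\kappa}$, Markov's inequality handles condition 4.

So with probability $1-o(1)$, $\tau$ is typical, $\mathcal N$ holds, at most $2R/\kappa$ of the $y_i$ equal 1, and the auditor obeys both rules in the definition of accuracy. Assume all of this.

Consider any event that is determined by the candidates' maxima and by which blocks are clear, and that leaves each candidate either unconstrained or with a known maximum above $(1-\theta)m$. By Lemma 1 and averaging, every record is within $2\theta$ of uniform given such an event. Since $2\alpha\theta=2\lambda/3$, even distance $2\theta+n^{-3}$ is not a $(\lambda-1/n)$-breach for large $n$.

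It follows that each candidate query has $(\lambda-1/n)$-risk at most $n^{-3}\le\delta/4T$, and each padded query has risk 0. The whole set-up is therefore answered.

By condition 3, $w_i$ determines $y_i$. So $y$ is fixed given $\tau$ and $\mathcal N$. We claim by induction that a query in group $i$ is answered exactly when $y_i=0$.

Suppose this has held so far. Then all answers since the set-up were certain given $\tau$ and $\mathcal N$. The current posterior is thus within $n^{-3}$ of the distribution given $\tau$ and $\mathcal N$, whose marginals are within $2\theta$ of uniform.

If $y_i=0$, the next answer is $m$ with probability at least $1-n^{-3}$, and this answer leaves a posterior of the same kind. The $(\lambda-1/n)$-risk is at most $n^{-3}$, and the query is answered. If $y_i=1$, the $\lambda$-risk is at least $\beta-n^{-3}\ge3\delta/4T$, and the query is denied.

At most $2RD/\kappa\le n^{-c}T$ queries are denied in all. □

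PROOF OF (b). Call an answer *damaging* if it is low or is the answer to a single-record query. Every damaging answer is a breach. Let $F$ be the event that the auditor answers more than $(\kappa^2+1)D$ queries and gives no damaging answer. The auditor is private and $(\kappa^2+1)D\le n^{-c}T$, so it suffices to show that $\Pr\{F\}=o(1)$. Note that on $F$ the set-up is completed, and queries from more than $\kappa^2$ groups are answered.

Given $(\rho,w,y)$, we can reproduce the interaction in polynomial time:

1. Run the search for a pad and the construction of switches on a fresh random dataset.
2. Sample the test outcomes from $w$ by Lemma 3. Draw new contents for the live sides, and derive the answers to the padded queries that make up the tests.
3. Draw each $B_i$ from $\nu_{y_i}$ and each $J_i$ uniformly, and use these to answer the groups.

Throughout, we run the auditor on the queries and answers, and follow the user's rule upon a failure or denial. This is possible because the auditor does not read the dataset. When $(\rho,w,y)$ comes from a uniform input to the circuit, the result is within total variation distance $n2^{-\kappa}$ of the real interaction. The only discrepancy is the event $\neg\mathcal N$.

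Now replace each $G(r_i)$ by an independent uniform string. The event $F$ can be recognized efficiently, and $n=\mathrm{poly}(\kappa)$. By a hybrid argument over the $R$ seeds, $\Pr\{F\}$ changes by $o(1)$.

After the replacement, $(\rho,w)$ is independent of $y$. So the contents of the $R$ groups are independent of one another and of the set-up. Until the auditor first answers a query in group $i$, nothing it has seen depends on that group's contents. This first answer is therefore low with conditional probability at least $\beta/\kappa$. Hence, after the replacement,

$$\Pr\{F\}\le(1-\beta/\kappa)^{\kappa^2}\le e^{-\beta\kappa}=o(1).\qquad\square$$

### 5.2 High Precision

The construction needs many records that share the top value. We now show that the exponent in Theorem 2 is the right one. No computational assumption is needed.

**THEOREM 3.** *Fix $\gamma>0$, and let $m\ge n^{1+\gamma}$ and $T\le n^{O(1)}$. For large $n$ there is an accurate, and hence private, simulatable auditor for max queries that runs in time $\mathrm{poly}(n,\log m)$.*

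PROOF. We follow the sampling scheme of [10, 13] with a truncated posterior. Let $\xi=\delta/(20\alpha nT)$, and choose a constant $k$ with $n^{1-\gamma k}\le\xi^3$. Let $\mathcal E$ be the event that some value occurs more than $k$ times, and write $\varepsilon(H)=\Pr\{\mathcal E\mid H\}$. Then

$$\Pr\{\mathcal E\}\le\binom n{k+1}m^{-k}\le\xi^3.$$

*The truncated posterior.* For each answer $a$ in $H$, let $E_a$ be the set of records for which $a$ is the smallest answer to a query containing them. Let $S_a=\{i\in E_a:x_i=a\}$. A dataset is consistent with $H$ exactly when, for every $a$, the records of $E_a$ are at most $a$ and $S_a$ meets every query with answer $a$.

The sets $S_a$ are therefore independent under the posterior. A permitted choice of $S_a$ has weight $(a-1)^{|E_a|-|S_a|}$, with $0^0=1$. Given $S_a$, the rest of $E_a$ is uniform on $[a-1]$. Unqueried records are uniform on $[m]$.

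Let $P_H$ be the posterior conditioned on $|S_a|\le k$ for all $a$. By listing the sets of size at most $k$, we can sample from $P_H$ and compute its interval probabilities in polynomial time. It is within $\varepsilon(H)$ of the posterior.

*The auditor.* Given a query $q$, deny it if $P_H$ is undefined. Otherwise draw $\lceil\xi^{-3}\rceil$ datasets from $P_H$. For each, let $H'$ be $H$ extended by the answer to $q$ on that dataset. Flag the sample if $P_{H'}$ is undefined, or if its interval probabilities show a breach at parameter $\lambda-1/(2n)$. Answer $q$ if the flagged fraction is at most $\delta/2T$.

*Accuracy.* In each round, $\varepsilon(H)$ has expectation at most $\xi^3$. So $\varepsilon(H)\le\xi^2$, except with probability $\xi$. For such an $H$, an answer drawn from the true posterior gives $\varepsilon(H')\le\xi$, except with probability $\xi$.

When $\varepsilon(H')\le\xi$, the computed ratios are within $\alpha\xi\le1/(2n)$ of the true ones. Then every $\lambda$-breach is flagged, and every flagged history is a $(\lambda-1/n)$-breach. Sampling from $P_H$ adds an error of at most $\xi^2$. The probability $f$ of a flag thus satisfies

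$$(\lambda\text{-risk})-2\xi\ \le\ f\ \le\ ((\lambda-1/n)\text{-risk})+2\xi .$$

By Hoeffding's inequality, the flagged fraction is within $\xi$ of $f$, except with probability $\xi$. Since $3\xi<\delta/4T$, both rules of accuracy hold in all rounds, except with probability $2T\xi\le1/n$. □

## 6. CONCLUSIONS

Assuming one-way functions, efficient and accurate max auditing of uniform data has a threshold at $m=n^{1+o(1)}$ possible values. Below it, down to a large constant, efficiency can cost a simulatable auditor almost all of its utility. Unless P = NP, deterministic max-and-min auditors suffer a similar loss under classical compromise once duplicates or raises are allowed.

These bounds concern specially constructed query sequences, and auditors whose decisions are computed without the data. They leave open the utility attainable on random queries, whether the user of Theorem 2 can be made nonadaptive, and what happens when $m$ is within a subpolynomial factor of $n$.

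## APPENDIX

## A. PROOF OF THEOREM 1

We assume that no clause is empty. In each setting we build a *core* of $s$ queries and a set $W$ of records, with $\max(W)=1$ in the dataset, such that:

- **(P1)** The exact auditor answers the whole core.
- **(P2)** Every solution of the core has $\max(W)\le1$. Some solution has $\max(W)<1$ if and only if $\varphi$ is satisfiable.

Let $Z=\{z_1,\dots,z_N\}$ be new records with values below 1, where $N=\max\{2,\lceil(s+1)^{1/\epsilon}\rceil\}$. The core is followed by a *tail*: first $\max(W\cup Z)$, and then $Q_j=\max(W\cup Z\setminus\{z_j\})$ for $j=1,\dots,N$.

If $\varphi$ is unsatisfiable, the core implies $\max(W)=1$. The first tail query then either bounds $Z$ by 1 or gives the maximum of $Z$, and neither exposes a value. After its true answer 1, the remaining answers are forced. This proves (a).

For (b), we show that at most one tail query is answered, so that at most $s+1\le T^\epsilon$ queries are answered in all. We use the following observation. A simulatable auditor behaves identically on every solution of the history it has answered. If it is private, it cannot answer a query that would expose a value on any such solution.

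### A.1 Duplicates

**The core:** Take one record for each variable, and three further pairs $A,L,U$. Give each negative clause $C$ a new pair $p_C$. Let $\mathcal P$ consist of the positive clauses and of the singletons $\{v\}$, for every $v$ in $L$ or in the pair of a negative clause. Give each $C\in\mathcal P$ a new pair $p_C$ too. Identifying clauses with their sets of variables, the queries are:

1. $\min(A)$;
2. $\max(U\cup p_C\cup C)$ for each $C\in\mathcal P$;
3. $\min(A\cup L\cup p_C\cup C)$ for each negative clause $C$.

The dataset has distinct values in $[0,1]$, with a 1 in $U$, a 0 in $L$, and $\min(A)=1/2$. The answers in the three steps are thus $1/2$, 1 and 0. Let $W=U\cup\bigcup_{C\in\mathcal P}p_C$.

**Proof of (P1):** Take a prefix of the core with any consistent last answer. No min answer exceeds $1/2$ once step 1 is complete, and a record with both a lower and an upper bound has upper bound 1. So the bounds confine each record to an interval of positive length.

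Each query can be witnessed by either member of its own pair, where $A$ is the pair of the first query. All other records can then vary within their intervals. Hence no value is exposed.

**Proof of (P2):** Step 2 bounds $W$ by 1. If $\max(W)<1$, each $C\in\mathcal P$ contains a record equal to 1. In particular, all records in $L$ and in the pairs of negative clauses equal 1. Each negative clause must then contain a variable equal to 0. Setting a variable true exactly when it equals 1 satisfies $\varphi$.

Conversely, give the variables satisfying 0/1 values. Set $L$ and the pairs of negative clauses to 1, and set $A$ and $W$ to $1/2$. This is a solution of the core.

**Proof of (b):** Suppose the first two tail queries answered are $Q$ and $Q_j$. Then $z_j$ is the only record in $Q$ but not in $Q_j$. Extend the solution just described by $z_j=1$ and $z_i=1/2$ for $i\ne j$. It agrees with all answers before $Q_j$. On it $Q_j$ has answer $1/2$, which exposes $z_j$, a contradiction.

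### A.2 Raises

**The core:** Let the clauses be $C_1,\dots,C_M$, now viewed as sets of literals. Let $\Lambda$ consist of one record for each literal and one further record $u$. Take new pairs $A,W,p_1,\dots,p_M$. The queries are:

1. $\min(A)$, with answer 0; then $\max(W\cup\{u\})$, with answer 1; then $\max\{v,\bar v\}$ for each variable $v$, with distinct answers above 1.
2. For $j=1,\dots,M$: the *reset query* $\min(A\cup p_j\cup\Lambda)$, followed by the *clause query* $\min(A\cup\{u\}\cup C_j)$.

Every record of $\Lambda$ is raised between consecutive queries of step 2, so the $k$th of these queries sees its $k$th version. Their answers are $a_1<\dots<a_{2M}<a_{2M+1}:=0$.

We obtain solutions as follows. Choose a witness for each query in step 1. A record of $\Lambda$ chosen in this way is *high*, and its versions increase from that answer. The other records of $\Lambda$ are *low*. Witness each reset query by a member of $p_j$, and each clause query by a low member of $\{u\}\cup C_j$.

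The $k$th version of a low record equals $a_k$ if it is a witness, and otherwise lies in $(a_k,a_{k+1})$. All values that are not witnesses can vary in open intervals, so they can be kept distinct. Our dataset is one such solution, in which $u$ is low and witnesses every clause query.

**Proof of (P1):** The queries of step 1 are on disjoint sets of size at least two, so they are safe. For step 2, it suffices to show that each value is a non-witness in some solution.

First take a prefix with its true answers. When $u$ witnesses all clause queries, either member of each of $A$, $W$, $p_j$ and $\{v,\bar v\}$ may serve as the witness. The version of $u$ used for $C_j$ can be freed by making a literal of $C_j$ low and using it instead. So nothing is exposed.

Now let the last query, the $k$th of step 2, have any other consistent answer $a$. Because of $A$, we have $a\le0$.

- If $a=0$, or if the query is a reset query, use a witness in $A$ or $p_j$ respectively. Place the current versions of the low records in $(0,1)$.
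- If it is a clause query and $a<0$, the preceding reset and raise force $a>a_{k-1}$. Use the solutions above with $a_k=a$ and $a_{k+1}=0$.

In both cases the same choices of earlier witnesses remain available, so nothing is exposed.

**Proof of (P2):** Step 1 bounds $W$ by 1. If $\max(W)<1$, the first version of $u$ equals 1, so $u$ is always positive. For each variable, one of its two literals is also always positive. Each clause query has a negative answer, so each clause contains a literal that is negative at some time. These literals include no complementary pair, and making them true satisfies $\varphi$.

Conversely, given a satisfying assignment, make $u$ and the false literals high, and witness each clause query by a true literal.

**Proof of (b):** Suppose the auditor answered $\max(W\cup\{u\})$. The core has a solution in which all of $W\cup Z$ lies below 1. On this solution, the first tail query to be answered would expose the first version of $u$. So no tail query is answered.

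Otherwise $W$ occurs in no answered query of the core. Suppose the first two tail queries answered are $Q$ and $Q_j$. In the dataset, exchange the values of $z_j$ and of the record of $W$ that equals 1. All answers before $Q_j$ are unchanged. But $Q_j$ now has an answer below 1, which exposes $z_j$, a contradiction. □
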